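# Isotonic estimation for data that are rounded and then grouped

Claude

*Autonomous unpublished manuscript*

**Abstract**

The isotonic estimator of a smooth, strictly decreasing density is studied when the observations are rounded to a unit $\delta$ and then grouped into classes of width $h\geqslant\delta$, where $h=\mathrm{o}(n^{-1/3})$. Neither operation alone affects the limiting distribution, but together they can change the rate of convergence. The exact rate at a typical point is found, and a Diophantine condition is shown to be necessary and sufficient for Chernoff's limit to hold in measure. If $h$ contains a continuously distributed factor, Chernoff's limit holds at a fixed point when $nh\delta\to0$. When $nh\delta\to\infty$ the error is of order $(h\delta)^{1/3}$, and its limiting distribution is found explicitly.

*MSC:* 62G07; 62G20; 11J70; 60D05

*Keywords:* Asymptotic distribution; Chernoff's distribution; Counts; Diophantine approximation; Least concave majorant; Random lattice; Rounding

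## 1. Introduction

Consider a sample $X_1,\dots,X_n$ from an unknown non-increasing density $f$ on $[0,\infty)$. At a point where $f'<0$, the error of Grenander's (1956) estimator, multiplied by $n^{1/3}$, converges in distribution to $|4ff'|^{1/3}V$. Here $V$ has Chernoff's distribution: it maximizes $W(t)-t^2$, where $W$ is a standard two-sided Brownian motion. See Prakasa Rao (1969) and Groeneboom (1985). For data grouped into classes of width $h$, Woodroofe and Zhang (1999) proposed an approximate non-parametric maximum likelihood estimator (NPMLE) $\bar f_n$. Zhang et al. (2001) showed that it has the same limit when $h=\mathrm{o}(n^{-1/3})$, and they found other limits for wider classes. Related results are given by Wright (1982), Bickel and Fan (1996) and Tang et al. (2012).

These results involve a single grid. In practice there are often two, since measurements are rounded before they are tabulated. In distance sampling, for example, grouping is used as a remedy for rounded distances (Buckland et al., 1993). Let $X_i^*$ be the multiple of $\delta$ nearest to $X_i$, where $0<\delta\leqslant h$, and suppose that the data are

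$$n_k=\#\{i:(k-1)h<X_i^*\leqslant kh\},\qquad k=1,2,\dots, \tag{1}$$

with zeros counted in the first class. How accurate must the measurements be for the limit theorem to survive? Unless $h$ is a multiple of $\delta$, the classes contain unequal numbers of recordable values, which is a familiar source of ripples in histograms. (See Schneeweiss et al., 2010, for background on rounding.) One might expect isotonization to remove the ripples when both grids are finer than $n^{-1/3}$. In general it does not.

The answer depends on the *effective width*

$$H=\min_{p,q\geqslant1}\max\left\{qh,\ \left|1-\frac{p\delta}{qh}\right|\right\}, \tag{2}$$

where $p$ and $q$ are integers. Thus $H$ is small if the two grids have a short approximate common period. Suppose that $f$ is continuously differentiable with $f'<0$ near an interval $J$, and that $h=\mathrm{o}(n^{-1/3})$. After preparations in Sections 2 and 3, it is shown in Section 4 that the error at a uniformly chosen point of $J$ is of exact order $\max(n^{-1/3},H)$. Chernoff's limit holds in measure on $J$ if and only if $H=\mathrm{o}(n^{-1/3})$. For a fixed ratio $h/\delta$ with irrationality exponent $\mu$, the critical exponent $1/3$ of Zhang et al. becomes $2/3-1/(3\mu)$.

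In Section 5 the point is fixed, and $h$ contains a random factor with a density. Under the same assumptions there are then three regimes, according as $nh\delta$ tends to zero, remains of order one, or tends to infinity. The first gives Chernoff's distribution. In the other two the error is of order $(h\delta)^{1/3}$, and the limit has tails of order $x^{-3}$. In the third it is expressed through the sides of a random triangle. For example, classes of width about $n^{-2/5}$ are harmless, and so is rounding to $n^{-1/2}$, but together they typically produce an error of order $n^{-3/10}$.

The localization follows the pattern of Groeneboom (1985) and Kim and Pollard (1990). Random lattices were used to describe fractional parts by Marklof (2000) and Elkies and McMullen (2004), and the chance that one avoids a large convex set was studied by Strömbergsson (2011). Convex hulls of lattice points near a curve are treated by Bárány and Larman (1998) and Rote et al. (2024). The connection with isotonic estimation, and the distribution in Theorem 5.4, appear to be new.

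## 2. Consistency

Throughout, $h$ and $\delta$ depend on $n$, $\delta\leqslant h$, and $h\to0$. Let $x_k=kh$, $y_k=x_k+h/2$ and $N_k=(n_1+\dots+n_k)/n$, with $N_0=0$. Let $\bar G_n$ be the piecewise linear function with

$$\bar G_n(0)=0,\qquad \bar G_n(y_k)=\tfrac12(N_k+N_{k+1}),\quad k\geqslant0.$$

The approximate NPMLE $\bar f_n(x_k)$ is the left derivative at $y_k$ of the least concave majorant (LCM) of $\bar G_n$, and $\bar f_n$ is linear between the $x_k$. (Zhang et al. treat the last occupied class slightly differently, which has no effect below.)

Let $F$ and $F_n$ be the true and empirical distribution functions of the unrounded observations, and let $e_k\in[0,\delta)$ be the remainder of $x_k$ modulo $\delta$, for $k\in\mathbb Z$. Then, with probability one,

$$N_k=F_n(x_k-e_k+\tfrac12\delta),\qquad k\geqslant1. \tag{3}$$

Rounding does not affect consistency.

**Proposition 2.1.** *With probability one, $\sup_x|\bar G_n(x)-F(x)|\to0$, and $\bar f_n(x)\to f(x)$ at every continuity point $x>0$ of $f$.*

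**Proof.** By (3), $\bar G_n(y_k)$ is the average of $F_n$ at two points within $h$ of $y_k$. So the first assertion follows from the Glivenko–Cantelli theorem and the uniform continuity of $F$. The second follows from the first by Marshall's lemma, as in Theorem 2.1 of Zhang et al. (2001). □

## 3. Localization

From now on, $J\subset(0,\infty)$ is a compact interval of positive length, and $f$ is continuously differentiable with $f'<0$ in a neighborhood of $J$. Fix $c>0$ such that $cf\leqslant|f'|/8$ on $J$. For $x_0\in J$, write $a=f(x_0)$ and $b=|f'(x_0)|/2$.

The first lemma shows that averaging adjacent cumulative counts does not smooth the lower envelope of the remainders.

**Lemma 3.1.** *There are a constant $\gamma$ and an index $i\in\{0,1\}$, depending only on $h$ and $\delta$, such that for all $k$*

$$\min(e_k,e_{k+1})\leqslant\tfrac12(e_k+e_{k+1})-\gamma\leqslant e_{k+i}.$$

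**Proof.** The difference $e_{k+1}-e_k$ is either $e_1$ or $e_1-\delta$. If $e_1\leqslant\delta/2$, let $\gamma=e_1/2$ and $i=0$. The middle term is then $e_k$ in the first case, and $e_k-\delta/2\geqslant e_{k+1}$ in the second. If $e_1>\delta/2$, let $\gamma=(\delta-e_1)/2$ and $i=1$. The middle term is then $e_{k+1}-\delta/2\geqslant e_k$ in the first case, and $e_{k+1}$ in the second. □

Given points $z_n\in J$, scales $\varepsilon=\varepsilon_n>0$ and constants $d_n$, let

$$\ell_n(t)=\frac{e_k-d_n}{\varepsilon^2}\quad\text{if } t=\frac{x_k-z_n}{\varepsilon}\text{ for some }k\in\mathbb Z,$$

and let $\ell_n(t)=\infty$ otherwise. Recall that $\ell_n$ *epi-converges* to $\ell$ if, for each $t$, $\liminf\ell_n(t_n)\geqslant\ell(t)$ for all $t_n\to t$, and $\ell_n(t_n)\to\ell(t)$ for some $t_n\to t$. Every sequence of extended real functions on $\mathbb R$ has an epi-convergent subsequence, and epi-limits are lower semicontinuous (Rockafellar and Wets, 1998, Chapter 7).

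**Condition A.** $\varepsilon\to0$, $h=\mathrm{o}(\varepsilon)$, $(n\varepsilon^3)^{-1/2}\to\sigma<\infty$ and $z_n\to x_0$. Further, $\ell_n(t)\geqslant-ct^2$ for all $t$, and $\ell_n$ epi-converges to a function $\ell\not\equiv\infty$.

Under this condition, let

$$Z_v(t)=\sigma\sqrt a\,W(t)-bt^2-vt .$$

The function $Z_v-a\ell$ is upper semicontinuous and tends to $-\infty$ as $|t|\to\infty$, so it attains its maximum. The maximum is convex in $v$, and the maximizer is unique wherever the maximum is differentiable in $v$. By Fubini's theorem, for almost every $v$ there is almost surely a unique maximizer $T(v)$. Only such $v$ are considered below. Let

$$R_n(s)=\frac{\bar f_n(z_n+\varepsilon s)-f(z_n)}{\varepsilon}.$$

**Lemma 3.2.** *Under Condition A, for all $s$,*

$$\liminf_{n\to\infty}P\{R_n(s)\geqslant v\}\geqslant P\{T(v)>s\},\qquad \liminf_{n\to\infty}P\{R_n(s)\leqslant v\}\geqslant P\{T(v)<s\}.$$

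**Proof.** Let

$$\zeta_n(t)=\varepsilon^{-2}[F_n(z_n+\varepsilon t)-F_n(z_n)-f(z_n)\varepsilon t].$$

Its mean converges to $-bt^2$ locally uniformly. For a small $r>0$ and large $n$, the mean is at most $-7bt^2/8$ when $|\varepsilon t|\leqslant2r$.

By Komlós et al. (1975), $F_n-F$ is uniformly within $\mathrm{O_P}(n^{-1}\log n)$ of $n^{-1/2}$ times a Brownian bridge evaluated at $F$. Hence

$$\zeta_n(t)-E\zeta_n(t)=(n\varepsilon^3)^{-1/2}W_n(u_n(t))+\mathrm{o_P}(1)\,u_n(t)+\mathrm{o_P}(1)$$

uniformly in $t$, where $W_n$ is a two-sided Brownian motion and $u_n(t)=[F(z_n+\varepsilon t)-F(z_n)]/\varepsilon$. Here $u_n(t)\to at$ locally uniformly, and $u_n(t)=\mathrm{O}(|t|)$ for $|\varepsilon t|\leqslant 2r$. It follows that $\zeta_n\Rightarrow Z_0$ locally uniformly, and that

$$\sup_{|\varepsilon t|\leqslant2r}\,[\zeta_n(t)+\tfrac34bt^2]=\mathrm{O_P}(1). \tag{4}$$

Let $t_k=(y_k-z_n)/\varepsilon$. By (3), for $k\geqslant1$, the quantity $\varepsilon^{-2}[\bar G_n(y_k)-(f(z_n)+\varepsilon v)y_k]$ differs by a term not depending on $k$ from

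$$M_n(t_k)=\bar\zeta_n(t_k)-vt_k-f(z_n)\lambda_n(t_k).$$

Here $\bar\zeta_n(t_k)$ is the average of $\zeta_n$ at two points within $h/\varepsilon$ of $t_k$, and

$$\lambda_n(t_k)=\varepsilon^{-2}[\tfrac12(e_k+e_{k+1})-\gamma-d_n].$$

Put $\lambda_n=\infty$ elsewhere. By Lemma 3.1, $\lambda_n$ also epi-converges to $\ell$, and $\lambda_n(t)\geqslant-c(|t|+1)^2$ for large $n$.

Let $z_n+\varepsilon T_n$ be the first vertex of $\bar G_n$ that maximizes $\bar G_n(y)-(f(z_n)+\varepsilon v)y$. By Proposition 2.1 and the strict concavity of $F$ near $x_0$, $|\varepsilon T_n|\leqslant r$ with probability approaching one. In this range, (4) and the choice of $c$ give $M_n(t)\leqslant-bt^2/4+\mathrm{O_P}(1)$. Since $\ell\not\equiv\infty$, the maximum of $M_n$ is bounded below in probability. So $T_n=\mathrm{O_P}(1)$.

Along any subsequence on which $(\zeta_n,T_n)$ converges in distribution, pass to an almost sure representation. The two defining properties of epi-convergence then show that the limit of $T_n$ maximizes $Z_v-a\ell$. Thus $T_n\Rightarrow T(v)$.

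Finally, the slope of the LCM is at least $f(z_n)+\varepsilon v$ to the left of $z_n+\varepsilon T_n$, and at most this to the right. Also, $\bar f_n(x)$ lies between slopes of the LCM at points within $2h$ of $x$. So $T_n>s+2h/\varepsilon$ implies $R_n(s)\geqslant v$, and $T_n<s-2h/\varepsilon$ implies $R_n(s)\leqslant v$. □

Let $T_0(v)$ be the maximizer of $Z_v$. Completing the square shows that $T_0(v)$ is distributed as $T_0(0)-v/(2b)$. So, by Lemma 3.2 and Brownian scaling,

$$\ell\text{ is constant and }\sigma=1\quad\text{imply}\quad R_n(0)\Rightarrow2bT_0(0)\overset{d}{=}(8ab)^{1/3}V. \tag{5}$$

It remains to relate $\ell$ to the effective width. Observe first that

$$h\leqslant H\leqslant\max(h,\sqrt\delta). \tag{6}$$

For the upper bound, take the largest $q$ with $qh\leqslant\max(h,\sqrt\delta)$, and take $p\delta$ nearest to $qh$. Next, let

$$D(x)=\min_{k\in\mathbb Z}\,[e_k+c(x_k-x)^2],$$

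and let $\xi(x)$ be the smallest minimizing $x_k$. Then $cx^2-D(x)$ is convex, $\xi$ is non-decreasing, and $D'(x)=2c(x-\xi(x))$ almost everywhere.

**Lemma 3.3.** *If $h\leqslant1$, then $\int_J|\xi(x)-x|\,\mathrm dx\leqslant KH$, where $K$ depends only on $c$ and $J$.*

**Proof.** Let $p$ and $q$ attain (2), and let $w=qh-p\delta$, so that $|w|\leqslant Hqh$. If $w\geqslant0$, then $e_{k+q}\leqslant e_k+w$ for all $k$. Comparing $x_k=\xi(x)$ with $x_{k+q}$ gives

$$0\leqslant w+cqh\,[2(\xi(x)-x)+qh].$$

So $x-\xi(x)\leqslant K_0H$ for all $x$, where $K_0=(1+c)/(2c)$. If $w<0$, a comparison with $x_{k-q}$ gives $\xi(x)-x\leqslant K_0H$ instead.

In either case $x-\xi(x)$ is bounded on one side. Since $0\leqslant D\leqslant\delta+ch^2\leqslant(1+c)H$, its integral over $J$ is at most $K_0H$ in absolute value. The lemma follows with $K=(2|J|+1)K_0$. □

If $d_n=D(z_n)$, then $\ell_n(t)\geqslant-ct^2$, with equality at $t=(\xi(z_n)-z_n)/\varepsilon$. If these values of $t$ are bounded by $M$, then every subsequential epi-limit is finite at some point of $[-M,M]$.

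**Lemma 3.4.** *Suppose that $\varepsilon\to0$, $h=\mathrm{o}(\varepsilon)$, $H=\mathrm{O}(\varepsilon)$ and $n\varepsilon^3\geqslant1$. Let $E_n\subset J$ have measures bounded away from zero, and let $g_n:J\to[0,1]$ satisfy $\int_Jg_n\to0$. Then, along a subsequence, there are $z_n\in E_n$ converging to an interior point of $J$ such that Condition A holds with $d_n=D(z_n)$, and $g_n(z_n+\varepsilon s)\to0$ for almost every $s$.*

**Proof.** Put $g_n=0$ off $J$, and let $\tilde g_n(z)=\int\mathrm e^{-|s|}g_n(z+\varepsilon s)\,\mathrm ds$. Then $\int\tilde g_n\to0$. By Markov's inequality and Lemma 3.3, there are $z_n\in E_n$, bounded away from the ends of $J$, for which $\tilde g_n(z_n)\to0$ and $\xi(z_n)-z_n=\mathrm{O}(\varepsilon)$. It remains only to pass to a subsequence. □

**Lemma 3.5.** *If Condition A holds and $\ell$ takes a single finite value on a dense set, then $H=\mathrm{o}(\varepsilon)$.*

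**Proof.** Choose two points of the set, at a distance $\eta>0$. By epi-convergence there are indices $k<k'$ with $(k'-k)h/\varepsilon\to\eta$ and $e_{k'}-e_k=\mathrm{o}(\varepsilon^2)$. With $q=k'-k$, the last difference is $qh-p\delta$ for an integer $p$, which is positive for large $n$. So $\limsup H/\varepsilon\leqslant\eta$, and $\eta$ may be arbitrarily small. □

## 4. Rate of convergence

In this section $h$ and $\delta$ are non-random, and no assumption is made about the arithmetic of $h/\delta$.

**Theorem 4.1.** *Let $\varepsilon=\max(n^{-1/3},H)$, and suppose that $h=\mathrm{o}(\varepsilon)$, as is the case if $h=\mathrm{o}(n^{-1/3})$. Let $Y$ be uniformly distributed on $J$ and independent of the sample. Then*

$$\frac{\bar f_n(Y)-f(Y)}{\varepsilon}$$

*is bounded in probability, and no subsequence converges to zero in probability.*

**Proof.** By (6), $\varepsilon\to0$. Let $J_{n,M}=\{z\in J:|\xi(z)-z|\leqslant M\varepsilon\}$, and take any $z_n\in J_{n,M}$. Every subsequence has a further subsequence along which Condition A holds, with $\ell$ finite at some point of $[-M,M]$. For such an $\ell$,

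$$P\{T(v)<2M\}\to1\ \text{ as }v\to\infty,\qquad P\{T(v)>-2M\}\to1\ \text{ as }v\to-\infty.$$

So, by Lemma 3.2, $R_n(2M)$ is bounded above in probability and $R_n(-2M)$ is bounded below. It follows that $\bar f_n(x)-f(x)=\mathrm{O_P}(\varepsilon)$ uniformly over those $x$ for which both $x\pm2M\varepsilon$ belong to $J_{n,M}$. By Lemma 3.3, the other points of $J$ have measure at most $2K/M+4M\varepsilon$. This proves the first assertion.

Suppose that a subsequence converges to zero. Apply Lemma 3.4 to it, with $E_n=J$ and

$$g_n(x)=E\min\{1,|\bar f_n(x)-f(x)|/\varepsilon\}.$$

Then $R_n(s)\to-2bs$ in probability for almost every $s$. By Lemma 3.2, $T(v)=-v/(2b)$ almost surely for almost every $v$. That is, for all $s$ in a set of full measure, $s$ almost surely maximizes

$$\sigma\sqrt a\,W(t)-b(t-s)^2-a\ell(t).$$

For two such points $s\neq s'$, both $\ell(s)$ and $\ell(s')$ are finite, and

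$$|\sigma\sqrt a\,(W(s)-W(s'))-a(\ell(s)-\ell(s'))|\leqslant b(s-s')^2\quad\text{a.s.}$$

This forces $\sigma=0$. Subdividing the interval between $s$ and $s'$ then shows that $\ell(s)=\ell(s')$. So $n^{-1/3}=\mathrm{o}(\varepsilon)$ and, by Lemma 3.5, $H=\mathrm{o}(\varepsilon)$. This contradicts the definition of $\varepsilon$. □

Let $K_n(x)$ be the Kolmogorov distance between the distributions of $n^{1/3}(\bar f_n(x)-f(x))$ and $|4f(x)f'(x)|^{1/3}V$. We say that Chernoff's limit *holds in measure* if $\int_JK_n\to0$.

**Theorem 4.2.** *If $h=\mathrm{o}(n^{-1/3})$, then Chernoff's limit holds in measure if and only if $H=\mathrm{o}(n^{-1/3})$.*

**Proof.** Let $\varepsilon=n^{-1/3}$. Suppose that $H=\mathrm{o}(\varepsilon)$ but $\int_JK_n\not\to0$. Then, for some $\eta>0$, the sets $E_n=\{K_n\geqslant\eta\}$ have measures bounded away from zero along a subsequence. By Lemma 3.3, Lemma 3.4 applies with $g_n(x)=\min\{1,|\xi(x)-x|/\varepsilon\}$. So

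$$\xi(z_n+\varepsilon s)=z_n+\varepsilon s+\mathrm{o}(\varepsilon)$$

for almost every $s$. Since $\xi$ is monotone, this holds locally uniformly in $s$. Integrating $D'$ gives $D(z_n+\varepsilon s)=D(z_n)+\mathrm{o}(\varepsilon^2)$ locally uniformly.

Now $e_k\geqslant D(x_k)$ for all $k$, and $e_k\leqslant D(x)$ when $x_k=\xi(x)$. Hence $\ell\equiv0$. By (5), $K_n(z_n)\to0$, which is a contradiction.

Conversely, suppose that $\int_JK_n\to0$. Then $H=\mathrm{O}(\varepsilon)$ by Theorem 4.1. Given any subsequence, apply Lemma 3.4 with $E_n=J$ and $g_n=K_n$. Then $R_n(s)\Rightarrow2b(T_0(0)-s)$ for almost every $s$. Fix $v$, and write $T=T(v)$ and $T_0=T_0(v)$. Lemma 3.2 gives

$$P\{T>s\}\leqslant P\{T_0>s\},\qquad P\{T<s\}\leqslant P\{T_0<s\}$$

for almost every $s$. So $T$ and $T_0$ have the same distribution. On the other hand, the definitions of $T$ and $T_0$ give

$$a\ell(T)\leqslant a\ell(T_0)-[Z_v(T_0)-Z_v(T)]\leqslant a\ell(T_0).$$

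Two ordered random variables with the same distribution are equal almost surely. Therefore $\ell(T_0)=\ell(T)<\infty$, and $T_0$ also maximizes $Z_v-a\ell$. Thus, almost surely,

$$a\ell(T_0)\leqslant a\ell(t)+Z_v(T_0)-Z_v(t)\quad\text{for all }t.$$

Fix $s$, $t$ and $\eta>0$. By the support theorem for Brownian motion, there is positive probability that both $|T_0-s|<\eta$ and $Z_v(T_0)-Z_v(t)<\eta$. Letting $\eta\to0$ and using lower semicontinuity gives $\ell(s)\leqslant\ell(t)$. So $\ell$ is constant, and $H=\mathrm{o}(\varepsilon)$ along the further subsequence by Lemma 3.5. □

By (6), the condition always holds if $\delta=\mathrm{o}(n^{-2/3})$. The next result shows that the exponent $2/3$ cannot be lowered. For irrational $\rho$, the irrationality exponent $\mu\in[2,\infty]$ is the supremum of those $\nu$ for which $|\rho-p/q|<q^{-\nu}$ has infinitely many solutions. For rational $\rho$, let $\mu=1$.

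**Corollary 4.3.** *Let $h=\rho\delta=n^{-\beta}$, where $\rho\geqslant1$ and $\beta>1/3$ are fixed. Then Chernoff's limit holds in measure if*

$$\beta>\frac23-\frac1{3\mu},$$

*and it fails to hold if the reverse strict inequality is true.*

**Proof.** The second term in (2) is $|\rho-p/q|/\rho$. If $\rho$ is rational, then $H=\mathrm{O}(h)$. So let $\rho$ be irrational.

If $\mu<\nu<\infty$, then $|\rho-p/q|\geqslant c_\nu q^{-\nu}$ for all $p$ and $q$, where $c_\nu>0$. For $Q>1$, Dirichlet's theorem provides $q\leqslant Q$ and $p$ with $|\rho-p/q|\leqslant1/(qQ)$. Then $q^{\nu-1}\geqslant c_\nu Q$, so $|\rho-p/q|=\mathrm{O}(Q^{-\nu/(\nu-1)})$. The choice $Q=h^{-(\nu-1)/(2\nu-1)}$ gives $H=\mathrm{O}(h^{\nu/(2\nu-1)})$. For $\mu=\infty$, use (6). This proves the first assertion.

If $1<\nu<\mu$, there are infinitely many $p/q$ with $\theta=|\rho-p/q|<q^{-\nu}$. Any fraction closer to $\rho$ has denominator at least $1/(2q\theta)$. So

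$$H\geqslant\min\{\theta/\rho,\ h/(2q\theta)\}.$$

Choose $n$ so that $h\sim q\theta^2$, and note that $q\theta^2\leqslant\theta^{2-1/\nu}$. Along this subsequence, $H$ is at least a constant multiple of $h^{\nu/(2\nu-1)}$. The second assertion follows by letting $\nu\uparrow\mu$. □

Since $\mu=2$ for almost every $\rho$, the typical critical exponent is $1/2$.

## 5. Asymptotic distributions

Now fix $x_0\in J$, and let

$$h=\omega h_n,\qquad\delta=\delta_n\leqslant h_n\to0.$$

Here $h_n$ and $\delta_n$ are non-random, and $\omega$ is independent of the sample and has a density on $[1,2]$. The results thus describe the error for a typical width between $h_n$ and $2h_n$.

Let $L$ be a random lattice of covolume one in $\mathbb R^2$, with the $SL_2(\mathbb R)$-invariant probability distribution. Let $\Lambda$ be its translate by a uniformly distributed point of the torus $\mathbb R^2/L$. The distribution of $\Lambda$ is invariant under all affine maps of determinant $\pm1$, and $\Lambda$ almost surely misses any given line. Two known facts are needed.

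(a) If $\rho$ has a fixed absolutely continuous distribution and $N\to\infty$, then

$$\{(k/N,\ N(k\rho-j)):j,k\in\mathbb Z\}\Rightarrow L.$$

This is the equidistribution of long closed horocycles; see Sarnak (1981) and Marklof and Strömbergsson (2010, Section 5).

(b) For $w\neq0$, choose $w^*$ with $\det(w,w^*)=1$, and let $L_{w,\theta}$ be the lattice generated by $w$ and $\theta w+w^*$. Then, for measurable $\varphi\geqslant0$,

$$E\sum_{w\in L\text{ primitive}}\varphi(w,L)=\frac6{\pi^2}\int_{\mathbb R^2}\int_0^1\varphi(w,L_{w,\theta})\,\mathrm d\theta\,\mathrm dw.$$

This is the unfolded form of Siegel's (1945) formula; see Marklof and Strömbergsson (2010, Section 7).

With $\varepsilon=(h\delta)^{1/3}$, the set

$$\Lambda_n=\left\{\left(\frac{kh-x_0}{\varepsilon},\ \frac{kh-j\delta}{\varepsilon^2}\right):j,k\in\mathbb Z\right\}$$

is a translate of a lattice of covolume one. For $z_n=x_0$ and $d_n=0$,

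$$\ell_n(t)=\inf\{u\geqslant0:(t,u)\in\Lambda_n\}. \tag{7}$$

**Lemma 5.1.** *If $h_n^2=\mathrm{o}(\delta_n)$, then $(\omega,\Lambda_n)\Rightarrow(\omega,\Lambda)$, where $\omega$ and $\Lambda$ are independent.*

**Proof.** By conditioning $\omega$ on intervals, it suffices to show that $\Lambda_n\Rightarrow\Lambda$ for every density of $\omega$. The lattice $L_n$ underlying $\Lambda_n$ is the one in (a), with

$$\rho=\omega h_n/\delta_n,\qquad N=\omega^{-2/3}N_n^*,\qquad N_n^*=(\delta_n/h_n^2)^{1/3}\to\infty.$$

We may suppose that $h_n/\delta_n$ converges in $[1,\infty]$. Then the distribution of $\rho$ modulo one converges in total variation to an absolutely continuous distribution. By (a), the lattice formed with $N_n^*$ in place of $N$ converges to $L$. This holds for every density of $\omega$, so the convergence is joint with $\omega$, with an independent limit. Applying $\operatorname{diag}(\omega^{2/3},\omega^{-2/3})$ gives $L_n\Rightarrow L$. Since the tori are compact, $\Lambda_n$ is tight.

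Fix $s$, and replace $\omega$ by $\omega'=\omega(1+s\varepsilon^2/x_0)$. The map $\omega\mapsto\omega'$ tends to the identity in $C^1$, so the distribution of $\omega$ changes by $\mathrm{o}(1)$ in total variation. The replacement moves the point $(t,u)$ of $\Lambda_n$ to

$$\left(\frac{\varepsilon}{\varepsilon'}\Big[t+s\varepsilon+\frac{s\varepsilon^2t}{x_0}\Big],\ \ \frac{\varepsilon^2}{\varepsilon'^2}\Big[u+s+\frac{s\varepsilon t}{x_0}\Big]\right),$$

where $\varepsilon'/\varepsilon\to1$. This affine map converges to translation by $(0,s)$. So every limiting distribution of $\Lambda_n$ is invariant under vertical translations.

Almost surely $L$ contains no non-zero vertical vector, and then the vertical line is dense in $\mathbb R^2/L$. The conditional distribution of the translate, given $L$, must therefore be uniform. □

### 5.1. $nh\delta\to0$

**Theorem 5.2.** *If $h_n=\mathrm{o}(n^{-1/3})$ and $nh_n\delta_n\to0$, then*

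$$n^{1/3}(\bar f_n(x_0)-f(x_0))\Rightarrow(8ab)^{1/3}V.$$

**Proof.** Use the scale $n^{-1/3}$, with $z_n=x_0$ and $d_n=0$. By passing to subsequences, we may suppose that either $\delta_n=\mathrm{O}(h_n^2)$ or $h_n^2=\mathrm{o}(\delta_n)$. In the first case $e_k=\mathrm{o}(n^{-2/3})$ uniformly in $k$, so $\ell\equiv0$.

In the second case, take an almost sure representation of the convergence in Lemma 5.1. At the present scale, (7) holds with $\Lambda_n$ replaced by its image under $(t,u)\mapsto(\eta t,\eta^2u)$, where $\eta=(nh\delta)^{1/3}\to0$. This image becomes dense in the plane, so again $\ell\equiv0$.

In both cases (5) applies conditionally on the width, and the theorem follows by bounded convergence. □

### 5.2. $nh\delta$ bounded away from zero

For $\tau\geqslant0$, let $S_\tau$ be twice the abscissa of the point that maximizes

$$\tau W(t)-t^2-u\quad\text{over }(t,u)\in\Lambda\text{ with }u\geqslant0,$$

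where $W$ and $\Lambda$ are independent.

**Theorem 5.3.** *If $h_n^2=\mathrm{o}(\delta_n)$ and $nh_n\delta_n\to\kappa\in(0,\infty]$, then*

$$(h\delta)^{-1/3}(\bar f_n(x_0)-f(x_0))\Rightarrow(ab^2)^{1/3}S_\tau,\qquad\tau=(\kappa\omega b)^{-1/2},$$

*where $\omega$ is independent of $W$ and $\Lambda$.*

The first hypothesis follows from the second when $h_n=\mathrm{o}(n^{-1/3})$, but it also allows wider classes.

**Proof.** Take an almost sure representation of the convergence in Lemma 5.1. Since $\Lambda$ misses the horizontal axis, the functions (7) epi-converge to $\ell(t)=\inf\{u\geqslant0:(t,u)\in\Lambda\}$. Also $h/\varepsilon=(h^2/\delta)^{1/3}\to0$. So Condition A holds conditionally on the width, with $\sigma=(\kappa\omega)^{-1/2}$.

By the theorems of Fubini and Fatou, the inequalities of Lemma 3.2 hold unconditionally for almost every $v$. Here $T(v)$ is the abscissa of the maximizer of $Z_v(t)-au$ over the points of $\Lambda$ with $u\geqslant0$.

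The distributions of $\Lambda$ and of the increments of $W$ are invariant under horizontal translations. So the maximizer is almost surely unique for every $v$, and $T(v)$ is distributed as $T(0)-v/(2b)$. Moreover, $T(0)$ has no atoms, because $\Lambda$ misses any given vertical line. Therefore $R_n(0)\Rightarrow2bT(0)$.

Finally, let $\lambda=(a/b)^{1/3}$. The substitution $(t,u)=(\lambda t',u'/\lambda)$ preserves the distribution of $\Lambda$. Together with Brownian scaling, it shows that $2bT(0)$ is distributed as $b\lambda S_\tau$ with $\tau=\sigma b^{-1/2}$. □

### 5.3. $nh\delta\to\infty$

Here $\tau=0$. The sampling noise has disappeared from the limit, which can be found explicitly.

Let $A$, $B$ and $C$ be the sides of a random triangle with $ABC=1$, chosen so that $(\log A,\log C)$ is uniformly distributed on the region allowed by the triangle inequalities. This region has area $\pi^2/6$. It is a linear image of the one used by Passare (2008) to evaluate $\zeta(2)$. The distribution of $(A,B,C)$ is symmetric under permutations. Let $U$ be uniform on $[-1,1]$, and let $\Delta$ have density $1-|x|$ on $[-1,1]$. Take $U$, $\Delta$ and the triangle to be independent.

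**Theorem 5.4.** *$S_0$ is distributed as $AU+B\Delta$.*

**Proof.** Let $\Psi$ be the greatest convex minorant of the points $(t,t^2+u)$, where $(t,u)\in\Lambda$ and $u\geqslant0$. Apart from a null event, $\Psi'(0)<v$ exactly when the minimizer of $t^2+u-vt$ has a positive abscissa. This abscissa is distributed as $(S_0+v)/2$, and $S_0$ is symmetric. So $\Psi'(0)$ is distributed as $S_0$.

Let $P_1=(t_1,u_1)$ and $P_2=(t_2,u_2)$ be the points of $\Lambda$ that give the consecutive points of contact with $t_1<0<t_2$. Write $P_2-P_1=w=(A,sA)$. Then

$$\Psi'(0)=t_1+t_2+s. \tag{8}$$

By reflection in the vertical axis, it suffices to consider $s>0$.

Put $r=t-t_1$. A pair of points of $\Lambda$ in the upper half plane, with $t_1<0<t_2$, is the pair just described exactly when $\Lambda$ misses the convex region

$$\mathcal R=\{(t,u):0\leqslant u<u_1+sr+r(A-r)\}$$

and has no point on the parabola strictly between them. The last requirement affects only a null set of the parameters below. The vector $w$ is primitive, since a lattice point between $P_1$ and $P_2$ would lie in $\mathcal R$. So $\Lambda$ consists of the rows

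$$u=u_1+sr+j/A,\qquad r\in A(j\theta+\mathbb Z),\qquad j\in\mathbb Z,$$

for some $\theta\in[0,1)$. A point of row $j$ lies below the parabola exactly when $j/A<r(A-r)$.

Row $0$ misses $\mathcal R$. Suppose that $\mathcal R$ contains a point $Q$ of row $j$, where $|j|\geqslant2$. In lattice coordinates, the triangle $P_1P_2Q$ meets the line of row $\operatorname{sgn}j$ in an interval of length $1-1/|j|$ whose ends are multiples of $1/|j|$. This interval contains an integer, and the corresponding lattice point lies in $\mathcal R$. So only rows $-1$ and $1$ need be examined.

Let $C$ be the largest value of $r$ in row $-1$ that lies below the parabola, and let $B=1/(AC)$. Then $C>0$ and $C(C-A)<1/A\leqslant C(C+A)$, that is,

$$C-A<B\leqslant C+A. \tag{9}$$

As $\theta$ runs through $[0,1)$, $C$ runs once through the interval (9), and $|\mathrm d\theta|=\mathrm dC/A$. Since $s>0$, row $-1$ misses $\mathcal R$ exactly when the point with $r=C$ has a negative ordinate, that is, when

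$$u_1<C(B-s). \tag{10}$$

In row $1$, only a point with $0<r<A$ can lie below the parabola. Such a point has a positive ordinate, and $r\equiv-C$ modulo $A$. If $C<A$, then $r=A-C$, and the row misses $\mathcal R$ exactly when $C(A-C)\leqslant1/A$, that is, when

$$A\leqslant B+C. \tag{11}$$

If $C\geqslant A$, then (11) holds trivially. The row also misses $\mathcal R$ in this case, because $r<C$ and $A-r\leqslant C-A$ give $r(A-r)\leqslant C(C-A)<1/A$. Conditions (9) and (11) are the triangle inequalities.

Now sum over $P_1\in\Lambda$ and primitive $w\in L$. Use (b), the uniformity of the translate, and $\mathrm dw=A\,\mathrm dA\,\mathrm ds$. On $\{s>0\}$, the vector $(t_1,u_1,A,s,C)$ is seen to have the constant density $6/\pi^2$ on the set defined by $-A<t_1<0$, $u_1\geqslant0$ and (9)–(11).

Integrating out $u_1$ gives the factor $C(B-s)_+$. Substitute $t_1+t_2=AU$ and $s=B\Delta$, use $AB^2C=1/(AC)$, and include $s<0$ by reflection. The resulting joint distribution is

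$$\frac6{\pi^2}\,\frac{\mathrm dA\,\mathrm dC}{AC}\cdot\frac{\mathrm dU}2\cdot(1-|\Delta|)\,\mathrm d\Delta$$

on the stated ranges. The theorem follows from (8). □

**Corollary 5.5.** *$S_0$ has mean zero and variance*

$$ES_0^2=\frac{9\sqrt3\,\Gamma(1/3)^3}{8\pi^3}=1.208\ldots.$$

*For every $\tau\geqslant0$, uniformly for $\tau$ in bounded sets,*

$$P\{|S_\tau|>x\}\sim\frac{52}{15\pi^2}\,x^{-3}\quad\text{as }x\to\infty.$$

**Proof.** By symmetry, $ES_0=0$ and $ES_0^2=EA^2/3+EB^2/6=EA^2/2$. Let $y=B/A$ and $z=C/A$. Then $A=(yz)^{-1/3}$, and $(y,z)$ has density $2/(\pi^2yz)$ on $|1-y|<z<1+y$. Integrating over $z$ gives $EA^2=3I(-2/3)/\pi^2$, where

$$I(\alpha)=\int_0^\infty y^{\alpha-1}\big[|1-y|^{-2/3}-(1+y)^{-2/3}\big]\,\mathrm dy.$$

This function is analytic for $-1<\operatorname{Re}\alpha<5/3$. For $0<\alpha<2/3$, it is a combination of beta functions,

$$I(\alpha)=\mathrm{Be}(\alpha,\tfrac13)+\mathrm{Be}(\tfrac23-\alpha,\tfrac13)-\mathrm{Be}(\alpha,\tfrac23-\alpha).$$

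At $\alpha=-2/3$, each of the three signed terms equals $\Gamma(1/3)^2/[2\Gamma(2/3)]$. The variance follows, since $\Gamma(1/3)\Gamma(2/3)=2\pi/\sqrt3$.

Let $R$ be the longest side. When $R$ is large, the shortest side is $\mathrm{O}(R^{-2})$, and the middle one is $R+\mathrm{O}(R^{-2})$. If $C$ is shortest, the condition $|A-B|<1/(AB)$ confines $\log B$ to an interval of length asymptotic to $2A^{-3}$. So

$$P\{R>x,\ C\text{ is shortest}\}\sim\frac6{\pi^2}\int_x^\infty2A^{-4}\,\mathrm dA=\frac4{\pi^2}x^{-3},$$

and the same holds for the other two sides. Up to $\mathrm{O}(R^{-2})$, the variable $AU+B\Delta$ is $R(U+\Delta)$, $RU$ or $R\Delta$ according as $C$, $B$ or $A$ is shortest. The three multipliers of $R$ are bounded and independent of the triangle. Their third absolute moments are $31/60$, $1/4$ and $1/10$, with sum $13/15$. This gives the tail of $S_0$.

For $\tau>0$ and $\lambda>0$, let $(t',u')$ minimize $(t+\lambda)^2+u$ over the points of $\Lambda$ with $u\geqslant0$. Then $t'$ is independent of $W$ and is distributed as $S_0/2-\lambda$. Every point of $\Lambda$ with $u\geqslant0$ satisfies

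$$t^2+u\geqslant t'^2+u'+2\lambda(t'-t).$$

So $S_\tau/2\leqslant t'-1$ requires that $\tau[W(t)-W(t')]\geqslant2\lambda(t'-t)$ for some $t\leqslant t'-1$. This has probability at most $\exp(-2\lambda^2/\tau^2)$. Combining this with the reflected argument gives

$$P\{S_0>x+2\lambda+2\}-\mathrm e^{-2\lambda^2/\tau^2}\leqslant P\{S_\tau>x\}\leqslant P\{S_0>x-2\lambda-2\}+\mathrm e^{-2\lambda^2/\tau^2}.$$

Take $\lambda=\sqrt x$ and use the symmetry of $S_\tau$. □

The tails of Chernoff's distribution are lighter than normal ones, so the limit in Theorem 5.3 is never a multiple of it. For typical widths with $h=\mathrm{o}(n^{-1/3})$, the conclusion of Theorem 4.6 of Zhang et al. (2001) therefore survives rounding exactly when $nh\delta\to0$. The results hold equally for Grenander's estimator computed from the counts, that is, the slope of the LCM of the points $(x_k,N_k)$; Lemma 3.1 is then not needed. The case in which $nh^3\not\to0$ and $\delta=\mathrm{O}(h^2)$ has not been treated here. When the rounding unit is known, the difficulty can be avoided by taking $h$ to be a multiple of it. Then every $e_k$ vanishes, and (5) gives Chernoff's limit at every point of $J$ whenever $h=\mathrm{o}(n^{-1/3})$.

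## References

Bárány, I., Larman, D.G., 1998. The convex hull of the integer points in a large ball. Math. Ann. 312, 167–181.

Bickel, P.J., Fan, J., 1996. Some problems on the estimation of unimodal densities. Statist. Sinica 6, 23–45.

Buckland, S.T., Anderson, D.R., Burnham, K.P., Laake, J.L., 1993. Distance Sampling. Chapman & Hall, London.

Elkies, N.D., McMullen, C.T., 2004. Gaps in $\sqrt n$ mod 1 and ergodic theory. Duke Math. J. 123, 95–139.

Grenander, U., 1956. On the theory of mortality measurement, part II. Skand. Aktuarietidskr. 39, 125–153.

Groeneboom, P., 1985. Estimating a monotone density. In: Le Cam, L.M., Olshen, R.A. (Eds.), Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer, Vol. II, pp. 539–555.

Kim, J., Pollard, D., 1990. Cube root asymptotics. Ann. Statist. 18, 191–219.

Komlós, J., Major, P., Tusnády, G., 1975. An approximation of partial sums of independent RV's, and the sample DF, I. Z. Wahrsch. Verw. Gebiete 32, 111–131.

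Marklof, J., 2000. The $n$-point correlations between values of a linear form. Ergodic Theory Dynam. Systems 20, 1127–1172.

Marklof, J., Strömbergsson, A., 2010. The distribution of free path lengths in the periodic Lorentz gas and related lattice point problems. Ann. of Math. 172, 1949–2033.

Passare, M., 2008. How to compute $\sum1/n^2$ by solving triangles. Amer. Math. Monthly 115, 745–752.

Prakasa Rao, B.L.S., 1969. Estimation of a unimodal density. Sankhyā A 31, 23–36.

Rockafellar, R.T., Wets, R.J.-B., 1998. Variational Analysis. Springer, Berlin.

Rote, G., Rüber, M., Saghafian, M., 2024. Grid peeling of parabolas. arXiv:2402.15787.

Sarnak, P., 1981. Asymptotic behavior of periodic orbits of the horocycle flow and Eisenstein series. Comm. Pure Appl. Math. 34, 719–739.

Schneeweiss, H., Komlos, J., Ahmad, A.S., 2010. Symmetric and asymmetric rounding: a review and some new results. AStA Adv. Stat. Anal. 94, 247–271.

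Siegel, C.L., 1945. A mean value theorem in geometry of numbers. Ann. of Math. 46, 340–347.

Strömbergsson, A., 2011. On the probability of a random lattice avoiding a large convex set. Proc. London Math. Soc. 103, 950–1006.

Tang, R., Banerjee, M., Kosorok, M.R., 2012. Likelihood based inference for current status data on a grid: a boundary phenomenon and an adaptive inference procedure. Ann. Statist. 40, 45–72.

Woodroofe, M., Zhang, R., 1999. Isotonic estimation for grouped data. Statist. Probab. Lett. 45, 41–47.

Wright, F.T., 1982. Monotone regression estimates for grouped observations. Ann. Statist. 10, 278–286.

Zhang, R., Kim, J., Woodroofe, M., 2001. Asymptotic analysis of isotonic estimation for grouped data. J. Statist. Plann. Inference 98, 107–117.
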